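# Opportunistic Spectrum Access with Channel Switching Cost and No Communication: A Polylogarithmic Price for Decentralization

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $M$ secondary users who share $N>M$ channels of unknown availability and pay for every change of channel. Chen, Iellamo and Coupechoux gave a distributed policy whose regret in this problem is logarithmic, with an unspecified constant. Later policies approach the centralized constant by sending messages through deliberate collisions. Without such messages, the known guarantees lose a factor of order $M$ on some instances. We reduce this factor to $O(\log N\log^2M)$, and to $O(\log^3M)$ if the users share a random permutation of the channels. Our policy never observes a collision, needs no common starting time, and makes $O((\log\log n)^2)$ expected switches in $n$ slots. We assume that the users carry distinct numbers and that the availabilities are distinct and lie in $(0,1)$. The bounds are asymptotic in $n$. The main tool is an assignment of channels to users that each user can verify from a small share of the evidence. We also show that, when $N\ge2M$, a factor of order $\log M$ is unavoidable for users who see only their own sensing results.**

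## I. Introduction

Cognitive radio allows unlicensed secondary users (SUs) to transmit on licensed channels while the primary users are inactive. The SUs have to find out which channels are most often idle and spread themselves over those channels. They should also retune rarely, since each change of frequency costs time and packets.

Chen, Iellamo and Coupechoux [1] studied this problem for $M$ SUs that exchange no information. Their main theorem states that a block-based policy has regret $O(\log n)$ after $n$ slots, switching cost included. The constant is left open, and the numbers of collisions and switches are each bounded by $O(\log n)$.

The natural benchmark comes from the multi-armed bandit problem. Let $\mu_i$ be the availability of channel $i$, let $\theta$ be the $M$th largest availability, and let $d$ be the Bernoulli Kullback–Leibler divergence. Extending Lai and Robbins [2], Anantharam, Varaiya and Walrand [3] showed that the optimal regret of a central controller is asymptotic to $C(\mu)\log n$, where

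$$C(\mu)=\sum_{i:\,\mu_i<\theta}\frac{\theta-\mu_i}{d(\mu_i,\theta)}.$$

Agrawal, Hegde and Teneketzis [4] showed, for a single player, that sampling in blocks makes switching costs negligible at this order.

Work on several SUs follows two lines. In the first, each SU learns for itself [1], [5]–[7]. Liu and Zhao [6] gave a lower bound for policies that allot each SU a prescribed share of each of the top ranks. That bound tends to $M\,C(\mu)$ as the top availabilities approach one another. The policy of Besson and Kaufmann [7] has an exploration term $M\,C(\mu)\log n$, plus a logarithmic term for collisions.

In the second line, the SUs send messages by colliding on purpose [8]–[10]. This attains $C(\mu)$ when switching is free [9]. The factor $M$ has therefore been regarded as the price of not signalling [11, Sec. 3.3]. Users who cannot influence one another's observations at all were studied by Bubeck, Budzinski and Sellke [12] and by Liu and Sellke [13]. Their finite-time bounds carry polynomial factors in $M$ and $N$.

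Removing the factor $M$ is difficult because an SU that cannot hear the others must gather all its evidence itself. Suppose that SU $j$ targets the $j$th best channel. A single underestimated channel can then change the target of every SU, so every SU has to examine every channel. We need targets that seldom change when the set of best channels changes.

A related question is studied as memoryless worker–task assignment. Berger, Kuszmaul, Polak, Tidor and Wein [14] gave assignments in which replacing one task moves only polylogarithmically many workers. We need a different property, since each SU must be protected against many simultaneous replacements. In the language of Boolean complexity, each SU needs a fractional certificate [15], and the certificates of all SUs together must put little weight on any one channel. We construct an explicit assignment with this property.

In this paper, we obtain the following results for numbered SUs and distinct availabilities in $(0,1)$.

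- A deterministic policy that uses only each SU's own sensing results has regret at most $(\rho\,C(\mu)+o(1))\log n$, switching cost included. Here $\rho\le M$ and $\rho=O(\log N\log^2M)$. A shared random permutation gives $\rho=O(\log^3M)$.
- The expected numbers of switches and of collisions are $O((\log\log n)^2)$.
- The same bounds hold for the anonymous SUs of [1] with a common slot counter. They then read collisions only during a preamble of finite expected length.
- No policy based only on each SU's own sensing results can guarantee a factor below the harmonic number $H_{\min(M,N-M)}$.

To our knowledge, this is the first guarantee with a factor $o(M)$ for SUs that cannot signal.

Section II sets out the model. Section III presents the policy and bounds its regret. Section IV proves the lower bound, and Section V concludes.

## II. System Model and Problem Formulation

There are channels $1,\dots,N$ and SUs $0,\dots,M-1$, with $2\le M<N$. Each SU knows $N$, $M$ and its own number. The unknown availabilities $\mu_i\in(0,1)$ are distinct, and their decreasing rearrangement is $\mu_{(1)}>\dots>\mu_{(N)}$. We write $A^*$ for the set of the $M$ best channels and $\theta=\mu_{(M)}$.

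In each slot every SU senses one channel. Given the past of the whole system, an SU that senses channel $i$ finds it idle with probability $\mu_i$. We assume nothing more about the joint law of the results. Two SUs on one channel may see the same state, as in [1], or independent states.

An SU earns 1 if it finds its channel idle and is alone there. Each change of channel costs $c\ge0$. The *loss* of slot $k$ is

$$L(k)=\sum_{i\in A^*}\mu_i-\sum_{i\text{ sensed by exactly one SU in slot }k}\mu_i\ \in[0,M].$$

Let $S(n)$ be the total number of switches in the first $n$ slots, and let $Y(n)$ be the number of those slots in which two SUs choose the same channel. As in [1], the regret is

$$R(n)=\sum_{k=1}^n\mathbb E[L(k)]+c\,\mathbb E[S(n)].$$

We call a policy *isolated* if each SU's choices depend only on its number, its own slot count and its own past sensing results. A random seed independent of the channels is also allowed, and it may be shared. An isolated SU sees neither collisions nor rewards.

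The SUs need not start together. Each starts after a delay of at most $\tau$ slots, during which it sits on an arbitrary channel. The delays and $\tau$ are unknown to the SUs.

We write $H_m=\sum_{k=1}^m1/k$, $h=\lceil\log_2M\rceil$ and $g=\lceil\log_2N\rceil$. In asymptotics in $n$ or in the frame index, implied constants may depend on $\mu,N,M,c$ and $\tau$.

## III. Stable Channel Access Policy

The stable channel access policy (SCA) rests on a rule $\varphi$ that distributes any set $A$ of $M$ channels among the SUs, giving $\varphi_j(A)$ to SU $j$. Each SU makes a cheap guess $A$ of $A^*$. It does not try to confirm that $A=A^*$. It confirms only that $\varphi_j(A)=\varphi_j(A^*)$, which needs far fewer samples.

Guessing first and verifying afterwards follows Graves and Lai [16]. Exploring from the weakest of the good channels follows [9].

### A. Description of the Stable Channel Access Policy

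**Shifting an interval.** Fix integers $p,q\ge0$ with $p+q\le M$. We first build a bijection

$$\sigma_{p,q}:\{0,\dots,q-1\}\to\{p,\dots,p+q-1\}.$$

Call the elements of the first set *indices* and those of the second *positions*. An integer that is both counts as two separate tokens. Perform steps $t=h,h-1,\dots,0$. At step $t$, in each residue class modulo $2^t$, match an unmatched index with an unmatched position if the class contains both.

The *excess* of a class is its number of indices minus its number of positions. The two sets are intervals of equal length, so every excess is $-1$, $0$ or $1$. A class modulo $2^h$ contains at most one token of each kind, and every coarser class is the union of two finer ones.

By downward induction, after step $t$ a class modulo $2^t$ retains one index if its excess is $1$, one position if its excess is $-1$, and nothing otherwise. Hence no choice ever arises. The class modulo 1 has excess 0, so all tokens end up matched. This defines $\sigma_{p,q}$.

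Suppose that index $r$ is matched to position $y$ at step $t$. If $t<h$, the *trail* of $r$ consists of the classes of $r$ and of $y$ modulo $2^{t'}$, for $t<t'\le h$. If $t=h$, the trail is the single class of $r=y$ modulo $2^h$.

The *radius* $\kappa_{p,q}(r)$ is the least $k\ge1$ for which a class in the trail meets one of the integer intervals

$$[e-k,\ e+k-1],\qquad e\in\{p,\ q,\ p+q\}.$$

An interval of length $2^h$ meets every class, so $\kappa_{p,q}(r)\le2^{h-1}\le M$.

**The assignment rule.** Place the channels at the leaves of a binary tree in which every node is split as evenly as possible. We identify a node with the set of channels below it. Each channel belongs to at most $g$ internal nodes.

Given a set $A$ of $M$ channels, every node $v$ numbers the members of $A\cap v$ from $0$ to $|A\cap v|-1$. At a leaf the number is 0. At an internal node, let $p$ and $q$ be the numbers of members of $A$ in the left and right child. Members of the left child keep their numbers. The member numbered $r$ in the right child receives the number $\sigma_{p,q}(r)$.

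Let $\varphi_j(A)$ be the channel numbered $j$ at the root.

**The weights.** Suppose that $A$ is ranked by a bijection $\mathrm{rk}:A\to\{1,\dots,M\}$, with rank 1 for the weakest channel. For a node $v$, let $\lambda_v(k)$ be the $k$th smallest rank in $A\cap v$, or $\infty$ if $|A\cap v|<k$.

Fix $j$ and put $a=\varphi_j(A)$. Let $V_j$ be the set of internal nodes whose right child contains $a$. For $v\in V_j$, put $k_{j,v}=\kappa_{p,q}(r)$, where $p,q$ are the counts at $v$ and $r$ is the number of $a$ in the right child. For $i\notin A$, define

$$x_{j,i}=\max\left\{\frac1{\mathrm{rk}(a)},\ \ \max_{v\in V_j}\frac1{\lambda_v(k_{j,v})},\ \ \max_{v\in V_j:\,i\in v}\frac1{k_{j,v}}\right\}\le1. \tag{1}$$

An empty maximum is 0. The weight $x_{j,i}$ is the fraction of the usual Lai–Robbins evidence that SU $j$ will collect about channel $i$.

**Frames.** Each SU divides its own time into frames $f=1,2,\dots$. Put $T_0=0$ and $T_f=e^{\sqrt f}$.

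Certain samples are called *probes*. The SU keeps the number $s_i$ and the mean $m_i$ of all its probes of channel $i$ since it started. Let $d_+(m,\xi)=d(m,\xi)$ if $m<\xi$, and $d_+(m,\xi)=0$ otherwise. A product with $s_i=0$ is read as 0.

---

**Algorithm 1** Frame $f$ of SCA at SU $j$, with $T=T_f$ and $\beta=T+\sqrt T$

1. *Survey.* For $u=0,\dots,N-1$, sense channel $1+((j+u)\bmod N)$ for $\lceil\sqrt{T_f}\rceil-\lceil\sqrt{T_{f-1}}\rceil$ slots. Let $A=\{a_1,\dots,a_M\}$ be the $M$ channels with the highest means over all survey samples so far. Rank them by these means, with $a_1$ lowest, breaking ties by label. Compute the weights (1).

2. *Rotation.* For $u=0,\dots,M-1$, put $k=1+((j+u)\bmod M)$ and run a round of $\lceil T^3\rceil+N\lceil T^2\rceil$ slots with *base* $a_k$.
   - Take $\lceil T^3\rceil$ fresh samples of $a_k$, and call their mean $\nu_k$.
   - If $k=1$, put $\xi=\nu_1-1/T$ and go through the channels $i\notin A$. Probe each one until $s_i=\lceil T^2\rceil$ or
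   $$s_i\,d_+(m_i,\xi)\ge\beta\,x_{j,i}. \tag{2}$$
   - Spend the rest of the round on $a_k$.

3. *Block* of $\lceil e^T\rceil$ slots.
   - If (2) holds for all $i\notin A$, and $\nu_{k+1}-\nu_k>2/T$ for all $k<M$, stay on $\varphi_j(A)$.
   - Otherwise *recover*. For $w=1,2,4,\dots$, take $w$ fresh samples of every channel. Stop when the $M$th and $(M+1)$th largest of their means differ by more than $2\varepsilon_w$, where $\varepsilon_w=\sqrt{(T+\log w)/w}$. Then stay on $\varphi_j(A')$, where $A'$ holds the $M$ largest means. Recovery is abandoned if the block ends first.

---

Every survey stay, round and block has a deterministic length, which is the same for all SUs.

### B. Regret Analysis of the Stable Channel Access Policy

We first show that the weights certify the assignment and that their sum is small. We then show that an SU almost never settles on a wrong channel, and we count its probes.

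**Lemma 1.** *Let $p+q\le M$.*

*(i) Suppose that $p',q'\ge0$ and $p'+q'\le M$. Suppose also that $|p'-p|$, $|q'-q|$ and $|p'+q'-p-q|$ are all smaller than $\kappa_{p,q}(r)$. Then $r<q'$ and $\sigma_{p',q'}(r)=\sigma_{p,q}(r)$.*

*(ii) For each $k$, at most $6h$ indices have radius $k$.*

*Proof:* (i) Put $k=\kappa_{p,q}(r)$ and $y=\sigma_{p,q}(r)$, and let $t$ be the step at which $r$ is matched. An integer can enter or leave the set of indices or of positions only if one of the endpoints $q$, $p$, $p+q$ moves across it. It then lies in $[e-(k-1),\,e+k-2]$ for one of these endpoints $e$. By the definition of $k$, it belongs to no class of the trail.

Every class in the trail therefore contains the same tokens for $(p',q')$ as for $(p,q)$. If $t=h$, the tokens $r$ and $y$ are again matched at step $h$.

If $t<h$, the classes of $r$ modulo $2^h,\dots,2^{t+1}$ still have excess 1. Whenever a class and one of its halves both have excess 1, the other half has excess 0 and passes on no token. So $r$ is still unmatched after step $t+1$. The same argument applies to $y$. The two are then matched at step $t$.

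(ii) A class belongs to at most one trail. Indeed, it belongs to the trail of $r$ only if its sole surviving token is $r$ or $\sigma_{p,q}(r)$, or if it is a class modulo $2^h$ containing both.

If $r$ has radius $k$, then some class of its trail contains one of the six integers $e-k$, $e+k-1$. There are at most six such classes for each of the moduli $2,4,\dots,2^h$. ∎

Put

$$\rho=\min\{M,\ H_M(1+12gh)\}.$$

**Lemma 2.** *Let $A$ be a ranked set of $M$ channels, with weights (1).*

*(i) Let $I$ be disjoint from $A$, with $|I|\le M$. Let $A'$ be obtained from $A$ by replacing its $|I|$ lowest-ranked members by $I$. If $\sum_{i\in I}x_{j,i}<1$, then $\varphi_j(A')=\varphi_j(A)$.*

*(ii) For every $i\notin A$, we have $\sum_jx_{j,i}\le\rho$.*

*Proof:* (i) Put $a=\varphi_j(A)$. The three terms of (1) give

$$|I|<\mathrm{rk}(a),\qquad |I|<\lambda_v(k_{j,v}),\qquad |I\cap v|<k_{j,v}\qquad(v\in V_j).$$

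The first inequality shows that $a\in A'$. The second shows that fewer than $k_{j,v}$ members of $A\cap v$ are removed. The third shows that fewer than $k_{j,v}$ channels are added to $v$.

Additions and removals have opposite signs. Hence each of the counts $p$, $q$ and $p+q$ at $v$ changes by less than $k_{j,v}$.

Now follow $a$ from its leaf to the root. A step from a left child does not alter its number. By Lemma 1(i), a step from a right child gives the same number under $A'$ as under $A$. So $a$ is numbered $j$ at the root in both cases.

(ii) The bound $M$ is immediate. For the other bound, replace the maxima in (1) by sums. The first terms add up to $H_M$.

Fix a node $v$. The SUs $j$ with $v\in V_j$ hold channels with distinct numbers in the right child of $v$. By Lemma 1(ii), at most $6h$ of them have any given value of $k_{j,v}$. Therefore

$$\sum_{j:\,v\in V_j}\frac1{k_{j,v}}\le6hH_M,\qquad \sum_{j:\,v\in V_j}\frac1{\lambda_v(k_{j,v})}\le6h\sum_{b\in A\cap v}\frac1{\mathrm{rk}(b)}. \tag{3}$$

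Sum the first inequality over the at most $g$ internal nodes containing $i$. Sum the second over all internal nodes, noting that each $b$ occurs at most $g$ times. Each total is at most $6ghH_M$. ∎

We turn to the statistical part. An isolated SU faces a single-player bandit problem. We may therefore realize its probes of the different channels as independent i.i.d. sequences. Let $m_{i,s}$ be the mean of the first $s$ terms for channel $i$.

For SU $j$ and frame $f$, let $E_{j,f}$ be the event that at least one of the following occurs:

- **(a)** $|\nu_k-\mu_{a_k}|>1/T$ for some $k$;
- **(b)** $\sum_is_i\,d(m_{i,s_i},\mu_i)\ge\beta$ for some vector $(s_i)\in\{0,\dots,\lceil T^2\rceil\}^N$;
- **(c)** a mean of $w$ recovery samples differs from its expectation by more than $\varepsilon_w$, for some $w$.

**Lemma 3.** *We have $\sum_fe^{T_f}\,\mathbb P(E_{j,f})<\infty$. Outside $E_{j,f}$, SU $j$ spends all but $O(T_f)$ slots of its block on $\varphi_j(A^*)$.*

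*Proof:* By Hoeffding's inequality, (a) has probability at most $2Me^{-2T}$. Likewise, (c) has probability at most $2Ne^{-2T}\sum_ww^{-2}\le3Ne^{-2T}$.

For (b), fix the counts $s_i$. Any particular vector $(z_i)$ of sample means has probability at most $\exp(-\sum_is_id(z_i,\mu_i))$. There are at most $(T^2+2)^{2N}$ choices of counts and means. So (b) has probability at most $(T^2+2)^{2N}e^{-T-\sqrt T}$. These three bounds give the first claim.

Now assume that $E_{j,f}$ does not occur. If the SU recovers, all its means are accurate to within $\varepsilon_w$. It can therefore stop only with $A'=A^*$. It stops at the latest when $4\varepsilon_w<\theta-\mu_{(M+1)}$, which takes $O(T)$ slots.

Suppose that the SU does not recover. The test on the $\nu_k$ then shows that $\mu_{a_1}<\dots<\mu_{a_M}$, and we also have $\xi\le\mu_{a_1}$. Put $I=A^*\setminus A$. The set $A^*$ is obtained from $A$ by replacing its $|I|$ lowest-ranked members by $I$.

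Every $i\in I$ satisfies $\mu_i>\mu_{a_1}\ge\xi$. By (2) and the failure of (b),

$$\beta\sum_{i\in I}x_{j,i}\le\sum_{i\in I}s_i\,d_+(m_i,\xi)\le\sum_{i\in I}s_i\,d(m_i,\mu_i)<\beta.$$

Lemma 2(i) now gives $\varphi_j(A)=\varphi_j(A^*)$. ∎

Let $x^*_{j,i}$ be the weights of $A^*$ under its true ranking. Let $D_{j,f}$ be the event that one of the following means of SU $j$ differs from its expectation by more than $T^{-1/5}$:

- a survey mean used in frame $f$;
- a mean $m_{i,s}$ with $\sqrt T\le s\le\lceil T^2\rceil$.

**Lemma 4.** *We have $\sum_fT_f^3\,\mathbb P(D_{j,f})<\infty$. There are deterministic $f_0$ and $\eta_f\to0$ such that, for $f\ge f_0$ and outside $D_{j,f}\cup E_{j,f}$, SU $j$ guesses $A^*$ with its true ranking and does not recover. Moreover, it probes channel $i$ in that frame only while*

$$s_i<\sqrt{T_f}+(1+\eta_f)\frac{x^*_{j,i}\,T_f}{d(\mu_i,\theta)}. \tag{4}$$

*Proof:* Each of the means in question averages at least $\sqrt T$ samples. Hoeffding's inequality gives $\mathbb P(D_{j,f})=O(T^2e^{-2T^{1/10}})$, which proves the first claim.

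Take $f$ large and assume that neither event occurs. The availabilities are distinct, so the survey ranks them correctly and the test on the $\nu_k$ succeeds. Also $\xi\in[\theta-2/T,\theta]$.

By continuity, $d_+(m_{i,s},\xi)\ge(1-o(1))\,d(\mu_i,\theta)$ for all $i\notin A^*$ and $\sqrt T\le s\le\lceil T^2\rceil$. The error term is deterministic. Since $\beta=(1+o(1))T$, test (2) holds whenever (4) fails, for a suitable $\eta_f\to0$. The right side of (4) is $O(T)$, so the cap $\lceil T^2\rceil$ does not prevent success. ∎

Together, the lemmas give the main result.

**Theorem 1.** *Let $2\le M<N$, let the $\mu_i\in(0,1)$ be distinct, and fix $c\ge0$ and the starting delays. The deterministic isolated policy SCA satisfies*

$$\limsup_{n\to\infty}\frac{R(n)}{\log n}\le\sum_{i\notin A^*}\frac{\theta-\mu_i}{d(\mu_i,\theta)}\sum_jx^*_{j,i}\le\rho\,C(\mu),$$

*where $\rho=\min\{M,\,H_M(1+12\lceil\log_2N\rceil\lceil\log_2M\rceil)\}$. Moreover, $\mathbb E[S(n)]$ and $\mathbb E[Y(n)]$ are $O((\log\log n)^2)$. If $\tau=0$, then $\mathbb E[Y(n)]=O(1)$.*

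*Proof:* Let $F$ be the number of frames that an SU with no delay has begun by slot $n$. Frame $F-1$ lasts at least $e^{T_{F-1}}$ slots, so $T_{F-1}\le\log n$. Since $T_f/T_{f-1}\to1$,

$$T_F\le(1+o(1))\log n,\qquad F=O((\log\log n)^2).$$

Call frame $f$ *good* if $f\ge f_0$ and none of the events $D_{j,f},E_{j,f}$ occurs for any $j$. We divide the slots into four kinds.

*Misaligned slots.* These are the slots in which the SUs are not all in the same survey stay, the same round or the same block. They include the slots in which some SU has not yet started. Each boundary between segments produces at most $\tau$ of them, so their number is at most

$$\tau\,\bigl(1+(N+M+1)F\bigr). \tag{5}$$

The remaining three kinds consist of aligned slots.

*Survey slots.* There are at most $N\lceil\sqrt{T_F}\rceil$ of these. The SUs are on distinct channels, and the total loss is $O(\sqrt{\log n})$.

*Rotation and block slots of frames that are not good.* A rotation has $O(T_f^3)$ slots. If no $E_{j,f}$ occurs, Lemma 3 shows that the SUs occupy $A^*$ without collision in all but $O(T_f)$ slots of the block. Otherwise we charge the whole block. The expected number of slots charged is at most a constant times

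$$1+\sum_f\sum_j\left(T_f^3\,\mathbb P(D_{j,f})+e^{T_f}\,\mathbb P(E_{j,f})\right),$$

which is finite by Lemmas 3 and 4.

*Rotation and block slots of good frames.* The blocks have no loss and no collision. In each round, the bases are the $M$ distinct channels of $A^*$. Only the SU whose base has availability $\theta$ leaves its base. So there is no collision, and a probe of channel $i$ has loss exactly $\theta-\mu_i$.

Each probe increases $s_i$ by one. By (4), the total number of probes of $i$ by SU $j$ in good frames up to $F$ is at most

$$\frac{x^*_{j,i}\,T_F}{d(\mu_i,\theta)}+o(T_F).$$

Adding the four contributions gives

$$\sum_{k\le n}\mathbb E[L(k)]\le\left(\sum_{i\notin A^*}\frac{\theta-\mu_i}{d(\mu_i,\theta)}\sum_jx^*_{j,i}+o(1)\right)\log n.$$

Collisions occur only in slots of the first and third kinds, which proves the claims on $Y(n)$.

Outside recovery, an SU switches $O(N)$ times per frame. SU $j$ recovers only if $f<f_0$ or $D_{j,f}\cup E_{j,f}$ occurs. The same convergent sum therefore bounds the expected number of recovery slots. Hence $\mathbb E[S(n)]=O(F)=o(\log n)$, and the switching cost does not affect the limit. Lemma 2(ii) gives the bound $\rho\,C(\mu)$. ∎

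A shared seed removes the dependence on $N$.

**Corollary 1.** *If the channels are placed on the leaves by a uniformly random permutation known to all SUs, Theorem 1 holds with its middle expression averaged over the permutation and with*

$$\rho=\min\{M,\ H_M(1+12h(h+2))\}=O(\log^3M).$$

*Proof:* There are finitely many permutations, so we may average Theorem 1 over them. It remains to bound $\mathbb E\sum_jx^*_{j,i}$.

A node at depth $D$ has at most $\lceil N/2^D\rceil$ leaves. Thus a given channel shares its ancestor at depth $D$ with another given channel with probability at most $2^{-D}$. For any channel, the expected number of its ancestors that contain some other channel belonging to $A^*$ is at most

$$\sum_{D\ge0}\min\{1,M2^{-D}\}\le h+2.$$

The first inequality of (3) is needed only at ancestors of $i$ that meet $A^*$. The second is needed only at nodes with $|A^*\cap v|\ge2$. Indeed, if $A^*\cap v=\{a\}$, the term $1/\lambda_v(k_{j,v})$ in (1) is at most $1/\mathrm{rk}(a)$. So $h+2$ replaces $g$, in expectation, in the proof of Lemma 2(ii). ∎

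The SUs of [1] have no numbers, but they detect collisions. They can obtain numbers by musical chairs [17], followed by a termination test in the spirit of [9].

**Corollary 2.** *Suppose that the SUs are anonymous, share a slot counter, see common channel states, and detect a collision whenever their channel is idle. Then the bound on $R(n)$ and the $O((\log\log n)^2)$ bounds of Theorem 1 are achievable by a policy that reads collisions only during a preamble of finite expected length.*

*Proof:* Classify the slots by their residue modulo $M$. The preamble has three stages.

*Seating.* In slots of residue 0, an unseated SU tries a uniformly random channel among $1,\dots,M$. In the other slots it waits on channel $N$. After its first successful transmission on a channel $j+1$ in a slot of residue 0, it takes that seat and the number $j$. Seated SUs hold their seats in slots of residue 0, so the numbers are distinct.

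*Reporting.* A seated SU $j\ge1$ visits channel 1 in slots of residue $j$ until it detects a collision there. Otherwise it stays on its seat. Only SU 0 can be the other party to that collision, and it detects the collision too. After $M-1$ reports, SU 0 knows that everyone is seated and has finished reporting.

*Starting.* SU 0 then visits channels $2,\dots,M$ in turn. It stays on each until it finds it idle in a slot of nonzero residue, and finally starts SCA. An SU $j\ge1$ starts SCA after the first collision that it detects on its own seat in a slot of nonzero residue. No such collision is possible before the reporting is complete, and SU $j$ has started by the end of the visit of SU 0.

Each stage consists of at most $M$ waiting times with geometric tails. So the largest delay $\tau$ has finite mean. Lemmas 3 and 4 are unaffected, and (5) holds on every sample path. Taking its expectation completes the proof. ∎

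### C. Discussion

For distinct availabilities in $(0,1)$ and $2\le M<N$, Corollary 2 strengthens the main theorem of [1] in its own synchronous model. The constant is explicit, and the $O(\log n)$ bounds on collisions and switches become $O((\log\log n)^2)$. For numbered SUs, Theorem 1 also dispenses with collision detection and with a common starting time.

The result does not conflict with the lower bounds in [6] and [7]. Those bounds presuppose that each SU receives a prescribed share of each of the top ranks. Under SCA, the rank of an SU's channel depends on the instance. Nor does it conflict with the trade-offs in [13], which concern finite horizons and all gaps simultaneously.

Three limits should be noted. First, SUs that are able to signal can do better than $\rho\,C(\mu)$, at least when switching is free [9]. Our improvement concerns SUs that do not signal. Second, although $\rho$ never exceeds $M$, our constants bring it below $M$ only when $M$ reaches the tens of thousands. The gain is in the order of growth. Third, the lower-order terms depend on the gaps between the availabilities, and we have not optimized them.

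## IV. Lower Bound for Isolated Policies

We now show that the factor cannot be made independent of $M$. Call a policy *uniformly good* if $R(n)=o(n^\alpha)$ for every $\alpha>0$ and every $\mu\in(0,1)^N$ with distinct entries. Put $K=N-M$. The proof applies the change of measure of [2] to the observations of one SU at a time.

**Theorem 2.** *Every uniformly good isolated policy, even with a shared seed and $\tau=0$, satisfies*

$$\liminf_{n\to\infty}\frac{R(n)}{\log n}\ge H_{\min(M,K)}\,\frac{K(\theta-\mu_{(M+1)})}{d(\mu_{(N)},\mu_{(1)})}.$$

*Consequently, no isolated policy achieves $\limsup R(n)/\log n\le\rho'C(\mu)$ for all such $\mu$ with a constant $\rho'<H_{\min(M,K)}$.*

*Proof:* Put $\Delta=\theta-\mu_{(M+1)}$. If $u$ SUs are outside $A^*$ in a slot, then at least $u$ channels of $A^*$ are unused, and the loss is at least $u\Delta$. Writing $T_{i,j}(n)$ for the number of slots that SU $j$ spends on channel $i$, we get

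$$R(n)\ge\Delta\sum_j\sum_{i\notin A^*}\mathbb E[T_{i,j}(n)]. \tag{6}$$

The loss is also at least $\Delta$ whenever the SUs fail to occupy $A^*$ one-to-one. Hence, with probability tending to 1, some bijection between the SUs and $A^*$ is used in at least $n/(2M!)$ slots.

Fix $\epsilon\in(0,1)$ and $\gamma>d(\mu_{(N)},\mu_{(1)})$. Let $b_k$ be the $k$th weakest channel of $A^*$, where $k\le\min(M,K)$. For an SU $j$ and a set $I$ of $k$ channels outside $A^*$, consider the event

$$G=\left\{T_{b_k,j}(n)\ge\frac n{2M!},\quad\sum_{i\in I}T_{i,j}(n)\le\frac{(1-\epsilon)\log n}\gamma\right\}.$$

Form $\mu'$ by raising the channels of $I$ to distinct values above $\mu_{(1)}$, with $d(\mu_i,\mu'_i)<\gamma$. Under $\mu'$, the channel $b_k$ is no longer among the best $M$. By (6) for $\mu'$ and Markov's inequality, $\mathbb P_{\mu'}(G)=o(n^{\epsilon/2-1})$.

The event $G$ depends only on the seed and on the observations of SU $j$. Let $\Lambda$ be the log-likelihood ratio of $\mu$ against $\mu'$ for these observations. Under $\mu$, the increments of $\Lambda$ on each channel of $I$ have mean below $\gamma$. By the strong law of large numbers, there is an almost surely finite $W$, not depending on $n$, such that

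$$\Lambda\le\gamma\sum_{i\in I}T_{i,j}(n)+W.$$

It follows that

$$\mathbb P_\mu(G)\le\mathbb P_\mu\left(W>\tfrac\epsilon2\log n\right)+n^{1-\epsilon/2}\,\mathbb P_{\mu'}(G)\longrightarrow0.$$

There are finitely many triples $(j,k,I)$. So, with probability tending to 1, the following holds for every $k\le\min(M,K)$: the SU that the bijection assigns to $b_k$ has taken at least $(1-\epsilon)\log n/\gamma$ samples from every set of $k$ channels outside $A^*$.

Averaging over these sets shows that this SU has taken at least $(K/k)(1-\epsilon)\log n/\gamma$ samples outside $A^*$. Different values of $k$ correspond to different SUs. Sum over $k$, apply (6), and let $\epsilon\to0$ and $\gamma\downarrow d(\mu_{(N)},\mu_{(1)})$. This proves the first claim.

For the second claim, a policy with such a guarantee is uniformly good. Let the top $M$ availabilities tend to $2/3$ and the others to $1/3$. The ratio of the lower bound to $C(\mu)$ then tends to $H_{\min(M,K)}$. ∎

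## V. Conclusion

We have shown that numbered SUs who see only their own sensing results can come within a polylogarithmic factor of the centralized regret constant, switching cost included. The result is asymptotic in the horizon and assumes distinct availabilities in $(0,1)$. For $N\ge2M$, the best factor is at least $H_M$. It is at most $O(\log N\log^2M)$ deterministically, and at most $O(\log^3M)$ with a shared seed. Determining the exact power of $\log M$, and allowing equal availabilities, remain open.
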